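# Adaptive SUM-Shrinkage Schemes Form a First-Order Complete Class for Monitoring Independent Exponential-Family Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by censoring sensor networks, we ask how much is lost when many data streams are monitored through local detection statistics instead of raw observations. The streams are independent and follow regular one-parameter exponential families. An event shifts the parameters of an arbitrary subset of streams, with arbitrary lags, by unknown amounts that are bounded and bounded away from zero. The shifts are one-sided in general and may be two-sided for normal means.

For each $\varepsilon>0$ we construct a randomized local procedure that stores three numbers and, before the change, transmits with probability at most $\eta$. We prove that *every* centralized stopping rule with average run length at least $\gamma$ is matched by a SUM-shrinkage fusion of the current messages, with adaptive weights. The fusion meets the same false alarm constraint. In every scenario where the centralized rule has delay $D\le\gamma/C$, its delay is at most $(1+\varepsilon)D+C(1+\log(1/\eta))$. The constant $C$ does not depend on the number of streams, on $\gamma$ or $\eta$, or on the rule. For known post-change distributions, simultaneous changes and a given target delay, one bit per sensor suffices if the local test levels are drawn with shared randomness. We do not claim that the fusion weights can be computed efficiently.

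## 1 Introduction

Surveillance systems often watch a large number $K$ of data streams for an event that disturbs only some of them. The aim is a short detection delay, subject to a lower bound $\gamma$ on the average run length to false alarm. For one stream, recursive procedures such as the CUSUM of Page [20] are both simple and efficient; see Lorden [15], Pollak [21] and Lai [12]. For many streams, it is natural to run such a procedure at each sensor and combine the outputs at a fusion center. In a censoring network (Rago, Willett and Bar-Shalom [22]), the sensors must also be silent most of the time. Halme and Koivunen [10] survey the area.

Liu, Zhang and Mei [14] record the standard objection to this design: local summaries might discard much of the information in the raw data. They argue that the difficulty lies in the method of combination, and they propose to add shrinkage transformations of the local statistics. Their evidence consists of simulations and of first-order optimality for fixed $K$ as $\gamma\to\infty$. Other fixed-$K$ results are due to Mei [17, 18], Banerjee and Veeravalli [4], and Fellouris and Sokolov [8].

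However, the objection matters most when $K$ is large, and there the available theory treats particular models. For normal streams affected at random, Chan [6] found the minimal delay as $K\to\infty$ and attained it by modifying the window statistic of Xie and Siegmund [24]. In the range where this delay is logarithmic, he also attained it with a sum of transformed CUSUMs. That result requires tuning the CUSUMs to a mean that depends on the sparsity, and it excludes early change times. See also [7, 9]. When the affected set has structure, such as a cluster, a path or a clique, even the centralized problem is usually studied family by family [1, 2]. The same holds for detection from thresholded data [3].

The purpose of this article is to answer the objection for all structures at once, uniformly in $K$ and $\gamma$, under assumptions (A1) and (A2) below. The competitor may be any stopping rule. It may store all raw data and exploit any relation among the locations, sizes, signs and onset times of the local changes. Theorem 3.1 shows that a SUM-shrinkage scheme matches it to first order, apart from an explicit cost of censoring, in all scenarios where its delay is at most a small fraction of $\gamma$. The local procedure is the same for every competitor, every $K$ and every $\gamma$. Only the fusion rule changes. To our knowledge, no such complete class theorem was previously available.

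Since the optimal delay is unknown for most structures, we do not compare with an information bound. Our key idea is to convert the centralized rule itself, one sensor at a time. We show that the dependence of the rule on one sensor can be replaced by a shrinkage function whose level is set by a single Hellinger-type quantity. The replacement satisfies an inequality with constant exactly one, so no loss accumulates over the $K$ sensors.

Several ingredients are borrowed. The shrinkage function has the two-term form of the sparse likelihood score of Hu, Huang, Chen and Chan [11], which builds on [6, 24]. The plug-in CUSUM follows Lorden and Pollak [16] and Xie, Moustakides and Xie [23]. The induction over sensors follows the tensorization of reverse hypercontractivity [5, 19], which Liu, van Handel and Verdú [13] applied to hypothesis testing.

Section 2 describes the methodology. Section 3 applies it to censoring sensors with three registers, and Section 4 to sensors that report one bit. Section 5 contains the proofs of Theorems 3.1 and 4.1.

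## 2 The Proposed Methodology

Sensor $k\in\{1,\dots,K\}$ observes $X_{k,1},X_{k,2},\dots$, and all observations are independent. Their densities belong to the family
$$f_{k,\theta}(x)=\exp\{\theta y_k(x)-\psi_k(\theta)\}f_{k,0}(x).$$
Write $Y_{k,n}=y_k(X_{k,n})$. The parameter is $0$ before the change and lies in a known set $\Theta$ afterwards. Let $J$ be the smallest interval containing $0$ and $\{2\theta:\theta\in\Theta\}$. We assume throughout:

**(A1)** The set $\Theta$ is compact, and $0<\rho\le|\theta|\le\bar\rho$ on $\Theta$. Each $\psi_k$ is finite and twice continuously differentiable on $J$, with $0<v_0\le\psi_k''\le v_1$.

**(A2)** Either $\Theta\subset(0,\infty)$, or $\Theta=-\Theta$ and every $f_{k,\theta}$ is the $N(\theta,1)$ density, with $y_k(x)=x$.

Taking $\Theta=\{1\}$, with $y_k$ a log-likelihood ratio, gives the nonhomogeneous model of [14, Section 3] under a stronger moment condition. The second case of (A2) is the model of [14, Section 4] with bounded means.

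The Kullback–Leibler information of $f_{k,\theta}$ relative to $f_{k,0}$ is
$$I_k(\theta)=\theta\psi_k'(\theta)-\psi_k(\theta)=\int_0^\theta\xi\psi_k''(\xi)\,d\xi .$$
On $\Theta$ it lies between $\underline I=v_0\rho^2/2$ and $\bar I=v_1\bar\rho^2/2$. Put $I_*=\min_{k,\,\theta\in\Theta}I_k(\theta)$.

A *scenario* $\sigma=(\theta_k,\delta_k)_{k\le K}$ consists of parameters $\theta_k\in\Theta$ and lags $\delta_k\in\{0,1,\dots,\infty\}$ with $\min_k\delta_k=0$. Under $\mathbf P_\sigma^{(\nu)}$, stream $k$ has parameter $\theta_k$ from time $\nu+\delta_k$ on. Let $\delta(\sigma)$ be the largest finite lag, and call $\sigma$ *simultaneous* if $\delta(\sigma)=0$. Under $\mathbf P^{(\infty)}$ there is no change.

A *centralized rule* is any stopping time $T\ge1$ of the raw data, possibly randomized. The false alarm constraint is
$$\mathbf E^{(\infty)}(T)\ge\gamma. \tag{1}$$
The delays of Pollak and Lorden are, respectively,
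$$D_\sigma(T)=\sup_\nu\mathbf E_\sigma^{(\nu)}(T-\nu+1\mid T\ge\nu),\qquad 
\overline D_\sigma(T)=\sup_\nu\operatorname{ess\,sup}\mathbf E_\sigma^{(\nu)}\big((T-\nu+1)^+\mid\mathcal F_{\nu-1}\big).$$
Here $\mathcal F_n$ contains all observations and all randomization up to time $n$. Clearly $D_\sigma\le\overline D_\sigma$. We judge the competitor by the smaller quantity and our schemes by the larger one.

Fix $0<\varepsilon\le1/100$. A *constant* is a positive number that depends only on $\varepsilon,\rho,\bar\rho,v_0,v_1$. The letter $C$ denotes constants that may change from line to line. Set
$$s=\frac1{1+\varepsilon},\qquad C_0=\frac1{1-e^{-s(1-s)\underline I}},\qquad \alpha=\frac1{4C_0}.$$

### 2.1 SUM-Shrinkage with Adaptive Weights

Suppose the fusion center receives independent messages $U_1,\dots,U_K$. From $U_k$ it computes two nonnegative scores $w(U_k)$ and $g(U_k)$ with
$$\mathbf E^{(\infty)}w(U_k)\le C_0,\qquad \mathbf E^{(\infty)}g(U_k)^2\le1. \tag{2}$$
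Let $\bar w_k$ and $\bar g_k$ be the pre-change means of these scores. For weights $p,q\in[0,\alpha]$, define
$$B_k(u;p,q)=1+p\{w(u)-\bar w_k\}+q\{g(u)-\bar g_k\}.$$
Then $B_k\ge1/2$, and its pre-change mean is one. An *adaptive SUM-shrinkage statistic* is a sum
$$G=\sum_{k=1}^K\log B_k(U_k;p_k,q_k), \tag{3}$$
in which $(p_k,q_k)$ is a function of $U_1,\dots,U_{k-1}$. Integrating out the messages in reverse order gives $\mathbf E^{(\infty)}e^G=1$. Hence
$$\mathbf P^{(\infty)}(G\ge a)\le e^{-a}. \tag{4}$$

When $q=0$, the summand is within $\log2$ of $\max\{\log w-\log(1/p),0\}$. This is the soft-thresholding of [14]. In (3), the threshold of a sensor may depend on the current messages of the sensors that precede it. This dependence is how the scheme makes use of structure.

### 2.2 Choices of the Weights

Let $T$ satisfy (1), and let $t<\gamma$ be a positive integer. As observed by Lai [12], there is a $\nu_t$ with $\mathbf P^{(\infty)}(T\ge\nu_t)>0$ and
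$$\mathbf P^{(\infty)}(T<\nu_t+t\mid T\ge\nu_t)\le t/\gamma.$$
Otherwise we would have $\mathbf E^{(\infty)}T\le t\sum_{i\ge0}\mathbf P^{(\infty)}(T>it)<t\sum_{i\ge0}(1-t/\gamma)^i=\gamma$.

Let $x=(x_1,\dots,x_K)$, where $x_k$ is a possible value of $(X_{k,\nu_t},\dots,X_{k,\nu_t+t-1})$. Define $\varphi_t(x)$ as $t/\gamma$ plus the probability of $\{T<\nu_t+t\}$, given $T\ge\nu_t$, when these observations are set equal to $x$.

Write $F_{k,0}$ for the pre-change law of $x_k$, and $F_{k,\sigma}$ for its law under $\mathbf P_\sigma^{(\nu_t)}$. The earlier observations are independent of $x$ and have the same law in every scenario. Markov's inequality therefore gives
$$\int\varphi_t\prod_kdF_{k,0}\le\frac{2t}\gamma,\qquad 
\int\varphi_t^\beta\prod_kdF_{k,\sigma}\ge1-\frac{D_\sigma(T)}t\quad(0<\beta\le1). \tag{5}$$

For a bounded positive function $\varphi$ of $x_k$ alone, put
$$\mu=\int\varphi\,dF_{k,0},\qquad z=1-\frac1\mu\Big(\int\sqrt\varphi\,dF_{k,0}\Big)^2,\qquad 
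\varphi^\sharp(u)=\mu\,B_k(u;\alpha z,\alpha\sqrt z)^s. \tag{6}$$
The number $z\in[0,1)$ measures how far $\varphi$ is from being constant.

Start from $\varphi^{(0)}=\varphi_t$. Obtain $\varphi^{(k)}(u_1,\dots,u_k,x_{k+1},\dots,x_K)$ by applying (6) to the $k$th variable of $\varphi^{(k-1)}$, with the other variables fixed. The resulting values $\mu_k,z_k$ are functions of $(u_1,\dots,u_{k-1},x_{k+1},\dots,x_K)$. Let $\langle\cdot\rangle_k$ denote integration over $x_{k+1},\dots,x_K$ under their pre-change laws, and set
$$p_k=\alpha\frac{\langle\mu_kz_k\rangle_k}{\langle\mu_k\rangle_k},\qquad 
q_k=\alpha\frac{\langle\mu_k\sqrt{z_k}\rangle_k}{\langle\mu_k\rangle_k}. \tag{7}$$
These weights lie in $[0,\alpha]$ and depend only on $u_1,\dots,u_{k-1}$. We call the corresponding sum (3) the *statistic derived from $T$ at horizon $t$*.

## 3 A First Network: Censoring Sensors with Three Registers

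### 3.1 The Local Detection Statistics

We suppress the index $k$. A sensor stores an age $A_n$, a sum $S_n$ and a CUSUM statistic $W_n$. At time $n$, it lets $\hat\theta_n$ be the smallest minimizer of $|\psi'(\theta)-S_{n-1}/A_{n-1}|$ over $\Theta$, and computes
$$Z_n=\hat\theta_nY_n-\psi(\hat\theta_n),\qquad W_n=\max(W_{n-1}+Z_n,0).$$
It then uses an independent coin to set
$$(A_n,S_n)=\begin{cases}(1,Y_n)&\text{with probability }\kappa,\\ (A_{n-1}+1,\ S_{n-1}+Y_n)&\text{with probability }1-\kappa,\end{cases}$$
where $\kappa$ is a small constant. If $\Theta=\{1\}$, then $W_n$ is the ordinary CUSUM statistic.

In [14, 16] the pair $(A,S)$ restarts when $W$ returns to zero. Here the restarts do not depend on the data, which makes it possible to center the score $g$ whatever the past has been. The evidence in the current block is
$$V_n=V(A_n,S_n),\qquad V(m,S)=\log\frac1{|J|}\int_Je^{\xi S-m\psi(\xi)}\,d\xi .$$

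The registers start in their stationary pre-change law. Equivalently, the sensor has processed simulated pre-change data at all times $n\le0$, and $W_n=\sup_{i\ge0}\sum_{l=n-i+1}^nZ_l$.

Strong convexity gives $\psi(s\theta)-s\psi(\theta)\le-s(1-s)\underline I$ on $\Theta$. Since $\hat\theta_l$ is predictable, we obtain
$$\mathbf E^{(\infty)}e^{sW_n}\le\sum_{i\ge0}e^{-is(1-s)\underline I}=C_0,\qquad \mathbf E^{(\infty)}e^{V_n}=1. \tag{8}$$
The second relation follows by conditioning on $A_n$.

Given $\eta\in(0,1]$, let $b=(1+\varepsilon)\log\{(C_0+1)/\eta\}$. The message is
$$U_n=\begin{cases}(A_n,V_n,W_n)&\text{if }\max(V_n,W_n)\ge b,\\ \text{NULL}&\text{otherwise.}\end{cases}$$
By (8),
$$\mathbf P^{(\infty)}(U_n\ne\text{NULL})\le C_0e^{-sb}+e^{-b}\le\eta. \tag{9}$$
Nothing in this local procedure depends on $K$, $\gamma$ or $T$.

### 3.2 The Global Scheme

The constants $\kappa,d_0,C_1,C_2$ are specified in Section 5. For each integer $j\ge0$ with $(1+\varepsilon)^j\le\gamma/C_2$, put
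$$t_j=\lceil(1+\varepsilon)^j\rceil,\qquad \Delta_j=\lceil\varepsilon t_j\rceil,\qquad 
\tau_j=\lceil(1+\varepsilon)\max(t_j,\,b/I_*,\,d_0)\rceil,$$
$$a_j=(1+\varepsilon)\{\log(\gamma/t_j)-C_1\}.$$
For index $j$, use the scores
$$w=e^{sW}\mathbf 1\{W\ge b\},\qquad g=e^{V/2}\mathbf 1\{V\ge b,\ A\le\tau_j\}.$$
Both vanish at NULL, and (2) follows from (8). Let $G_{j,n}$ be the statistic derived from $T$ at horizon $t_j$, evaluated at $U_{1,n},\dots,U_{K,n}$. Our scheme stops at
$$N=\inf\{n\ge1:\ G_{j,n}\ge a_j\text{ for some }j\text{ such that }\Delta_j\text{ divides }n\}. \tag{10}$$
The fusion center uses a clock and the current messages. It does not store earlier messages.

### 3.3 Complete Class Theory

The following theorem is our main result. Its proof is given in Section 5.

**Theorem 3.1.** *Assume (A1) and (A2), and let $0<\varepsilon\le1/100$. There is a constant $C$ such that the following holds for all $K\ge1$, $\gamma\ge1$ and $\eta\in(0,1]$, and for every centralized rule $T$ satisfying (1).*

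*(i) The scheme $N$ in (10) satisfies the transmission constraint (9) at every sensor and every time. Moreover, $\mathbf P^{(\infty)}(N\le n)\le n/(2\gamma)$ for all $n$, and $N$ satisfies (1).*

*(ii) For every scenario $\sigma$ with $D=D_\sigma(T)\le\gamma/C$,*
$$\overline D_\sigma(N)\le(1+15\varepsilon)\max\Big\{D,\ \min(\delta(\sigma),D)+\frac{\log(1/\eta)}{I_*}\Big\}+C. \tag{11}$$

For a family $\mathcal S$ of scenarios, let $D^*=\inf_T\sup_{\sigma\in\mathcal S}D_\sigma(T)$. The infimum is over all centralized rules satisfying (1).

**Corollary 3.1.** *Consider any sequence of problems $(K,\gamma,\eta,\mathcal S)$ satisfying (A1) and (A2) with fixed $\rho,\bar\rho,v_0,v_1$, along which $D^*\to\infty$ and $D^*/\gamma\to0$. Suppose that either $\log(1/\eta)=o(D^*)$, or all scenarios in $\mathcal S$ are simultaneous and $\eta\ge e^{-I_*D^*}$. Then there are schemes of the form (10) that satisfy (1) and (9) and have*
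$$\sup_{\sigma\in\mathcal S}\overline D_\sigma(N)=(1+o(1))D^*.$$
*In particular, the centralized minimax delays under the criteria of Lorden and Pollak are asymptotically equal.*

**Proof.** Apply Theorem 3.1 to a rule whose maximal delay is at most $D^*+1$, and let $\varepsilon\to0$ sufficiently slowly. For the reverse inequality, note that $N$ is itself a centralized rule and that $D_\sigma(N)\le\overline D_\sigma(N)$. ∎

We add three comments. First, $\mathcal S$ is arbitrary. It may describe clusters on a graph, propagating fronts, or patterns that tie signs to lags. Neither the value of $D^*$ nor any relation between $K$ and $\gamma$ beyond the stated conditions is needed.

Second, the discussion of large $K$ in [14] leaves open what happens at transmission rates below $1/e$. For the adaptive schemes here there is no barrier at any fixed rate. For simultaneous changes, the rate may even be exponentially small in the optimal delay.

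The term $\log(1/\eta)/I_*$ cannot be improved in general among schemes with the properties in (i). To see this, take $K=1$, a parameter $\theta$ with information $I_*$, and $n=\lfloor(1-\iota)\log(1/\eta)/I_*\rfloor$ for a fixed $\iota\in(0,1)$. By a change of measure and the law of large numbers, a change at time $1$ produces a transmission by time $n$ with probability at most $n\eta e^{(1+\iota)nI_*}+o(1)$. This tends to zero as $\eta\to0$. After $n$ silent steps, the fusion center has stopped with probability at most $n/\{\gamma(1-n\eta)\}$. So the delay is at least $(1-o(1))n$ whenever $\log(1/\eta)=o(\gamma)$.

Third, Theorem 3.1 concerns statistical efficiency, local memory and communication. The weights (7) are high-dimensional integrals, and we make no claim about the cost of evaluating them. We have not tried to make $C$ small.

## 4 A Second Network: One-Bit Decisions with Known Post-Change Distributions

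We now let the sensors report decisions only. Suppose that $\Theta=\{1\}$, that the change is simultaneous, and that a target delay $D$ is given.

Fix a window length $\ell$ and a period $\Delta$. The inspection times are the multiples of $\Delta$ that are at least $\ell$. At each inspection time $n$, sensor $k$ draws an independent random integer $\Lambda_{k,n}$. These integers do not depend on the data and are shared with the fusion center. The sensor applies to its last $\ell$ observations the randomized Neyman–Pearson test of $f_{k,0}$ against $f_{k,1}$ at level $e^{-\Lambda_{k,n}}$. It transmits one bit $R_{k,n}$, equal to one if the test rejects.

We regard $U_{k,n}=(\Lambda_{k,n},R_{k,n})$ as the message and use the scores
$$w=e^{s\Lambda}R,\qquad g=e^{\Lambda/2}R.$$
They satisfy (2). Let $t=\lceil(1+\varepsilon)D\rceil$, and let $N_1$ be the first inspection time at which the statistic derived from $T$ at horizon $t$ is at least $a=(1+\varepsilon)\{\log(\gamma/t)-C_1\}$.

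**Theorem 4.1.** *Assume (A1) with $\Theta=\{1\}$, and let $0<\varepsilon\le1/100$. There is a constant $C$ with the following property. For each $D\ge1$, one can choose $\ell$, $\Delta$ and the laws of the $\Lambda_{k,n}$, without reference to $K$, $\gamma$ or $T$, so that $\Lambda_{k,n}\ge I_k(1)D$ and the following holds.*

*For every $K$, every $\gamma\ge CD$ and every centralized rule $T$ satisfying (1), the scheme $N_1$ satisfies (1), and*
$$\overline D_\sigma(N_1)\le(1+15\varepsilon)D+C$$
*for every simultaneous scenario $\sigma$ with $D_\sigma(T)\le D$.*

Mei [17] proved first-order optimality of binary local decisions for a fixed network in which all sensors are affected. Theorem 4.1 allows any number of sensors and any family of affected sets. In our construction $\ell/\Delta=O(1/\varepsilon)$, so each sensor needs only $O(1/\varepsilon)$ running sums.

Under symmetry, the fusion rule can be made explicit. Suppose that the sensors are identical, that the family $\mathcal S$ of affected sets is one orbit of a group of permutations, and that $T$ has delay at most $D$ on $\mathcal S$. Let $\mathcal L(u)$ be the likelihood ratio of one message. Consider the level-$e^{-a}$ test that rejects for large values of
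$$\sum_{S\in\mathcal S}\prod_{k\in S}\mathcal L(U_{k,n}),$$
with randomization at ties. It maximizes the average power over $\mathcal S$, and its power is the same at every $S\in\mathcal S$. The proof of Theorem 4.1 uses only the level and the minimal power of an inspection. Hence its conclusions hold on $\mathcal S$ for this test as well.

## 5 Proofs of Theorems 3.1 and 4.1

Fix $\beta\in(0,1/2]$, to be chosen in Lemma 5.2. For one sensor, say that a message law $Q$ *covers* a law $F$ of $t$ raw observations if
$$\int(\varphi^\sharp)^{-\beta}\,dQ\cdot\int\varphi^\beta\,dF\le1 \tag{12}$$
for every bounded positive $\varphi$, where $\varphi^\sharp$ is defined in (6). We first show that this property passes from single sensors to the network.

**Lemma 5.1.** *Suppose that $Q_k$ covers $F_k$ for each $k$, and that the $U_k$ are independent with laws $Q_k$. Then the statistic $G$ derived from $T$ at horizon $t$ satisfies*
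$$\mathbf E\,e^{-s\beta G}\le\frac{\big(\int\varphi_t\prod_kdF_{k,0}\big)^\beta}{\int\varphi_t^\beta\prod_kdF_k}.$$

**Proof.** Let $M_k=\langle\varphi^{(k)}\rangle_k$, a function of $u_1,\dots,u_k$. By Fubini's theorem, $\langle\mu_k\rangle_k=M_{k-1}$. The map $(p,q)\mapsto B_k(u;p,q)^s$ is concave, so (7) and Jensen's inequality give
$$M_k=\big\langle\mu_kB_k(u_k;\alpha z_k,\alpha\sqrt{z_k})^s\big\rangle_k\le M_{k-1}B_k(u_k;p_k,q_k)^s.$$
Consequently,
$$\varphi^{(K)}=M_K\le M_0e^{sG}. \tag{13}$$

Next let $H_k=\int(\varphi^{(k)})^\beta\prod_{i>k}dF_i$. Fix $u_1,\dots,u_{k-1}$, and put
$$\chi(x_{k+1},\dots,x_K)=\int(\varphi^{(k-1)})^\beta\,dF_k.$$
Then $\int\chi\prod_{i>k}dF_i=H_{k-1}$. By the Cauchy–Schwarz inequality,
$$\frac{H_{k-1}^2}{H_k}\le\int\chi^2\,(\varphi^{(k)})^{-\beta}\prod_{i>k}dF_i .$$
By (12), $\int(\varphi^{(k)})^{-\beta}\,dQ_k\le1/\chi$ for each value of $(x_{k+1},\dots,x_K)$. Integrating the last display over $u_k$ therefore gives $\int H_k^{-1}\,dQ_k\le H_{k-1}^{-1}$.

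By induction, $\mathbf E(\varphi^{(K)})^{-\beta}=\mathbf EH_K^{-1}\le H_0^{-1}$. Together with (13), this proves the lemma. ∎

We now study one sensor and suppress $k$. Fix $\theta\in\Theta$ and write $I=I(\theta)$. For $1<\lambda\le2$, put $r=1-1/\lambda$ and
$$\mathcal R_\lambda=\frac{\psi(\lambda\theta)-\lambda\psi(\theta)}{\lambda-1},\qquad 
L_\lambda=(\lambda-1)\theta\psi'(\lambda\theta)-\psi(\lambda\theta)+\psi(\theta).$$
Here $\mathcal R_\lambda$ is the Rényi divergence of order $\lambda$ of $f_\theta$ from $f_0$, and $L_\lambda\ge0$ is the Kullback–Leibler information of $f_{\lambda\theta}$ relative to $f_\theta$. Direct substitution and the convexity of $\psi$ give
$$L_\lambda=r\{I(\lambda\theta)-\mathcal R_\lambda\},\qquad I\le\mathcal R_\lambda\le I(\lambda\theta). \tag{14}$$

Define the constants
$$\lambda_0=\sqrt{1+\varepsilon v_0/v_1},\qquad r_0=1-1/\lambda_0,\qquad \omega=\varepsilon r_0\underline I/8.$$
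The function $\lambda\mapsto I(\lambda\theta)$ is continuous and increasing. Its integral representation shows that $I(\lambda_0\theta)\le(1+\varepsilon)I$.

For real $d\ge1$, write
$$m_d=\lceil(1+\varepsilon)d\rceil,\qquad n_d=\lceil(1+8\varepsilon)d\rceil.$$
Below, "large" means larger than a constant. Since $(1+\varepsilon)^5<(1-\varepsilon)(1+8\varepsilon)$ and $\omega\le\varepsilon I/16$, we have for large $d$
$$(1+\varepsilon)^4m_dI+1\le(1-\varepsilon)n_dI,\qquad m_d(I-\omega)\ge dI. \tag{15}$$

Let $F_0$ be the pre-change law of $t$ observations. Let $F_{\theta,i}$ be their law when the last $i$ of them have parameter $\theta$. The next lemma is the central step.

**Lemma 5.2.** *Assume (2).*

*(i) If $g$ is stochastically at least as large under $Q$ as under the pre-change message law, then $Q$ covers $F_0$, for every $\beta\in(0,1/2]$.*

*(ii) For each constant $c_1$ there is a constant $\beta\le r_0$ such that the following holds for large $d$, with $m=m_d$. If*
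$$Q\big(w<e^{(1+\varepsilon)^3mI}\big)\le e^{-c_1m} \tag{16}$$
*and*
$$Q\big(g\ge e^{m\{I(\lambda\theta)-\omega\}/2}\big)\ge e^{-m(L_\lambda+\omega)}\quad\text{for all }\lambda\in[\lambda_0,2], \tag{17}$$
*then $Q$ covers $F_{\theta,i}$ for every $t$ and every $1\le i\le\min(d,t)$.*

**Proof.** Inequality (12) is unchanged when $\varphi$ is multiplied by a positive number, so assume $\mu=1$. Write $B=B(u;\alpha z,\alpha\sqrt z)$, so that $\varphi^\sharp=B^s$. If $z=0$, then $\varphi=1$ almost everywhere and $B=1$, so (12) holds. Assume $z>0$.

*Part (i).* We have $B\ge1+\xi$, where $\xi=-\alpha z\bar w+\alpha\sqrt z(g-\bar g)\ge-1/2$. Under the pre-change law, $\xi$ has mean at least $-z/4$ and second moment at most $z/8$. The function $1/(1+\xi)$ is decreasing in $g$ and is at most $1-\xi+2\xi^2$. Hence $\int B^{-1}dQ\le1+z/2$. By Jensen's inequality,
$$\int B^{-s\beta}dQ\le(1+z/2)^\beta,\qquad 
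\int\varphi^\beta dF_0\le\Big(\int\sqrt\varphi\,dF_0\Big)^{2\beta}=(1-z)^\beta .$$
The product of these bounds is at most one.

*Part (ii).* Take $\beta=\min\{r_0,\,c_1/(4\bar I)\}$. Put
$$\zeta=\log(1/z),\qquad \Phi=\frac1\beta\log\int\varphi^\beta\,dF_{\theta,i}.$$

We first bound $\Phi$ in terms of $\zeta$. Let $\tilde\varphi=(\sqrt\varphi-1)^+$. Then
$$\int\tilde\varphi^2dF_0\le2\Big(1-\int\sqrt\varphi\,dF_0\Big)\le2z.$$
For $\lambda\in[\lambda_0,2]$ we have $\beta\le r\le1/2$, and so $\varphi^r\le1+\tilde\varphi^{2r}$. The density $dF_{\theta,i}/dF_0$ has $L^\lambda(F_0)$ norm $e^{ri\mathcal R_\lambda}$. Since $1/\lambda+r=1$, Hölder's inequality and the monotonicity of power means give
$$\Phi\le\frac1r\log\int\varphi^r\,dF_{\theta,i}\le\frac1r\log\Big\{1+\big(2e^{d\mathcal R_\lambda-\zeta}\big)^r\Big\}. \tag{18}$$

*Case 1: $\zeta\le mI(\lambda_0\theta)$.* Here we use the score $w$. Put $x_0=(1+\varepsilon)mI$. Both $\zeta$ and $d\mathcal R_{\lambda_0}$ are at most $x_0$. Thus (18) with $\lambda=\lambda_0$ gives
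$$\Phi\le x_0-\zeta+2/r_0.$$
Outside the event in (16),
$$B^s\ge(\alpha zw)^s\ge\alpha e^{(1+\varepsilon)x_0-\zeta}.$$
On that event, $B\ge1/2$. Hence the left side of (12) is at most
$$e^{2\beta/r_0}\big\{\alpha^{-\beta}e^{-\beta\varepsilon x_0}+2e^{\beta x_0-c_1m}\big\}.$$
Since $x_0\ge m\underline I$ and $\beta x_0\le c_1m/2$, this is at most one for large $d$.

*Case 2: $\zeta>mI(\lambda_0\theta)$.* Here we use the score $g$. Let $\lambda$ be the largest point of $[\lambda_0,2]$ for which $x=mI(\lambda\theta)$ is at most $\zeta$. Either $x=\zeta$, or $\lambda=2$ and $r=1/2$. In both cases $r(\zeta-x)=(\zeta-x)/2$. By (14),
$$\Gamma:=e^{-r(\zeta-m\mathcal R_\lambda)}=e^{-(\zeta-x)/2-mL_\lambda}.$$
We have $m-d\ge\varepsilon m/2$ and $r\mathcal R_\lambda\ge r_0\underline I$. Using (18) and $\log(1+\xi)\le\xi$ for the first bound, we get
$$\Phi\le\frac2{r_0}\Gamma e^{-4\omega m},\qquad 
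\sqrt z\le e^{-r\zeta}=\Gamma e^{-rm\mathcal R_\lambda}\le\Gamma e^{-4\omega m}. \tag{19}$$

Let $E$ be the event in (17), and put $\chi=\alpha e^{(x-\zeta-\omega m)/2}\le1$. Then
$$B\ge1-\sqrt z/2+\chi\mathbf 1_E\ge(1-\sqrt z/2)(1+\chi\mathbf 1_E),\qquad 
\chi\,Q(E)\ge\alpha\Gamma e^{-3\omega m/2}.$$
Since $1/(1+\chi)\le1-\chi/2$ and $-\log(1-\sqrt z/2)\le\sqrt z$, it follows that
$$\log\int B^{-1}dQ\le\sqrt z-\frac\alpha2\Gamma e^{-3\omega m/2}.$$
Now use $\int B^{-s\beta}dQ\le(\int B^{-1}dQ)^{s\beta}$, the bounds $1/2\le s\le1$, and (19). The logarithm of the left side of (12) is at most
$$\beta\Gamma\Big\{\Big(1+\frac2{r_0}\Big)e^{-4\omega m}-\frac\alpha4e^{-3\omega m/2}\Big\}.$$
This is negative for large $d$, whatever the value of $z$. ∎

The last lemma supplies the estimates needed to verify (16) and (17).

**Lemma 5.3.** *(i) There are constants $\kappa$ and $c$, with $-\log(1-\kappa)\le\omega/4$, such that the following holds for large $n$. Suppose that $n$ consecutive observations have parameter $\theta\in\Theta$. Then, given any past, the sum of the corresponding increments $Z_l$ is less than $(1-\varepsilon)nI$ with probability at most $e^{-cn}$.*

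*(ii) Let $S$ be the sum of $m$ independent values of $Y$ with parameter $\theta\in\Theta$. For large $m$ and all $\lambda\in[\lambda_0,2]$,*
$$\mathbf P\big(V(m,S)\ge m\{I(\lambda\theta)-\omega/2\}\big)\ge e^{-m(L_\lambda+\omega/2)}.$$

**Proof.** Subtracting a constant from $y$ changes none of $\hat\theta$, $Z$ and $V$. So assume $\psi'(0)=0$, and then $|\psi|\le C$ on $J$.

*Part (i).* By Taylor's formula, the conditional mean of $Z_l$ given $\mathcal F_{l-1}$ is
$$\hat\theta_l\psi'(\theta)-\psi(\hat\theta_l)\ge I-v_1(\hat\theta_l-\theta)^2/2.$$
The definition of $\hat\theta_l$ gives
$$|\hat\theta_l-\theta|\le\frac2{v_0}\big|S_{l-1}/A_{l-1}-\psi'(\theta)\big|.$$
Start from any state and take $i$ post-change steps. The age then exceeds $i$ with probability $(1-\kappa)^i$. For $m\le i$, it equals $m$ with probability $\kappa(1-\kappa)^{m-1}$, independently of the data. Hence the estimate used at the next step has mean squared error at most
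$$4\bar\rho^2(1-\kappa)^i+\frac{4v_1}{v_0^2}\sum_{m\ge1}\frac{\kappa(1-\kappa)^{m-1}}m
=4\bar\rho^2(1-\kappa)^i+\frac{4v_1}{v_0^2}\,\frac{\kappa\log(1/\kappa)}{1-\kappa}.$$
Choose $\kappa$ small, and then a constant block length $l_0$ large. In this way the sum $\Sigma$ of $l_0$ consecutive post-change increments has conditional mean at least $(1-\varepsilon/3)l_0I$, given any past.

If $|\xi|\le\rho/\bar\rho$, then $\theta+\xi\hat\theta_l$ lies between $0$ and $2\theta$. Therefore
$$\mathbf E(e^{\xi Z_l}\mid\mathcal F_{l-1})=\exp\{\psi(\theta+\xi\hat\theta_l)-\psi(\theta)-\xi\psi(\hat\theta_l)\}\le C.$$
So $\Sigma$ has uniformly bounded conditional exponential moments near zero. For a small constant $\xi>0$, the conditional mean of $e^{-\xi\Sigma}$ is then at most
$$1-\xi(1-\varepsilon/3)l_0I+C\xi^2\le e^{-\xi(1-\varepsilon/2)l_0I}.$$
Split the $n$ increments into such blocks and one shorter block. By Markov's inequality, the probability in question is at most $Ce^{-\xi\varepsilon nI/2}$. This proves (i).

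*Part (ii).* Let $E=\{|S-m\psi'(\lambda\theta)|\le2\sqrt{mv_1}\}$. Under the parameter $\lambda\theta$, Chebyshev's inequality gives $E$ probability at least $3/4$. On $E$, the likelihood ratio of $\theta$ to $\lambda\theta$ is
$$\exp\{-mL_\lambda-(\lambda-1)\theta(S-m\psi'(\lambda\theta))\}\ge e^{-mL_\lambda-C\sqrt m}.$$
So under $\theta$, the event $E$ has probability at least $\frac34e^{-mL_\lambda-C\sqrt m}$.

For large $m$, the set $J$ contains an interval of length $m^{-1/2}$ with endpoint $\lambda\theta$. On $E$, Taylor's formula gives $\xi S-m\psi(\xi)\ge mI(\lambda\theta)-C\sqrt m$ for every $\xi$ in this interval. Hence $V(m,S)\ge mI(\lambda\theta)-C\sqrt m$ on $E$. For large $m$, the error terms in both estimates are at most $\omega m/2$. ∎

We can now fix the constants. Take $\kappa$ and $c$ from Lemma 5.3, let $c_1=\min(c,\omega)/4$, and take $\beta$ from Lemma 5.2(ii). Let $d_0$ be a constant such that all statements made for large $d$, above and below, hold for $d\ge d_0$. Put
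$$C_1=\log2+\beta^{-1}\log(2/\varepsilon^2).$$
Finally, choose $C_2>2$ so large that
$$\frac{e^{2C_1}}\varepsilon\cdot\frac{(2/C_2)^\varepsilon}{1-(1+\varepsilon)^{-\varepsilon}}\le\frac12. \tag{20}$$

Both proofs use the following consequence of (5) and Lemma 5.1. Suppose that $t\ge(1+\varepsilon)D_\sigma(T)$, that the messages are independent, and that the law of $U_k$ covers $F_{k,\sigma}$ for every $k$. The second integral in (5) is then at least $\varepsilon/2$. For $a=(1+\varepsilon)\{\log(\gamma/t)-C_1\}$, Markov's inequality gives
$$\mathbf P(G<a)\le e^{s\beta a}\Big(\frac{2t}\gamma\Big)^\beta\frac2\varepsilon=\varepsilon. \tag{21}$$

**Proof of Theorem 3.1.** The transmission constraint was proved in (9). By (4), (20) and the bound $t_j\le2(1+\varepsilon)^j$,
$$\mathbf P^{(\infty)}(N\le n)\le\sum_j\frac n{\Delta_j}e^{-a_j}
\le\frac n\gamma\cdot\frac{e^{2C_1}}\varepsilon\sum_j\Big(\frac{t_j}\gamma\Big)^\varepsilon\le\frac n{2\gamma}.$$
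Hence $\mathbf E^{(\infty)}N\ge\sum_{n\ge0}(1-n/(2\gamma))^+\ge\gamma$. This proves (i).

For (ii), suppose that $D=D_\sigma(T)\le\gamma/(2C_2)$. Let $j$ be the smallest integer with $(1+\varepsilon)^j\ge(1+\varepsilon)D$. This index occurs in (10), and $t=t_j$ satisfies
$$(1+\varepsilon)D\le t\le(1+\varepsilon)^2D+1.$$
Set
$$\ell=\Big\lceil(1+8\varepsilon)\Big(\max\{t,\ \min(\delta(\sigma),t)+b/I_*\}+d_0\Big)\Big\rceil,$$
and note that $\ell\ge\tau_j$. We claim that for every change time $\nu$ and every $n\ge\nu-1+\ell$,
$$\mathbf P_\sigma^{(\nu)}(G_{j,n}<a_j\mid\mathcal F_{n-\ell})\le\varepsilon. \tag{22}$$
Given $\mathcal F_{n-\ell}$, the messages $U_{k,n}$ are independent. Let $Q_k$ be their conditional laws. By (21), it suffices to show that $Q_k$ covers $F_{k,\sigma}$ for each $k$.

*Sensors with $\delta_k\ge t$.* These include the unaffected sensors, and for them $F_{k,\sigma}=F_{k,0}$. For $m\le\tau_j\le\ell$, the event $\{A_{k,n}=m\}$ depends only on coins tossed after time $n-\ell$. It therefore has its stationary probability. On this event, $S_{k,n}$ is a sum of $m$ independent terms, each with parameter $0$ or $\theta_k$.

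If $\Theta\subset(0,\infty)$, this sum is stochastically at least as large as before the change, and $V(m,\cdot)$ is nondecreasing. In the normal case, the sum is normal with variance $m$. Its absolute value is thus stochastically at least as large as before the change, and $V(m,\cdot)$ is even and convex. In both cases $g$ is stochastically at least as large as under its stationary law, because $g$ is nondecreasing in $V$ and vanishes at ages above $\tau_j$. Lemma 5.2(i) applies.

*Sensors with $\delta_k<t$.* For these, $F_{k,\sigma}=F_{\theta_k,\,t-\delta_k}$. Put
$$d=\max(t-\delta_k,\ b/I_*,\ d_0),\qquad m=m_d,\qquad I=I_k(\theta_k).$$
Then $m\le\tau_j$, $dI\ge b$ and $\ell-\delta_k\ge n_d$. So the last $n_d$ observations up to time $n$ have parameter $\theta_k$ and are taken after time $n-\ell$.

The statistic $W_{k,n}$ is at least the sum of the last $n_d$ increments. By Lemma 5.3(i) and (15),
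$$W_{k,n}\ge(1+\varepsilon)^4mI\ge b$$
with conditional probability at least $1-e^{-c_1m}$. This gives (16).

Next, $A_{k,n}=m$ with probability $\kappa(1-\kappa)^{m-1}$, independently of the data. For large $d$ this probability is at least $e^{-\omega m/2}$. By (15), $m\{I_k(\lambda\theta_k)-\omega\}\ge b$ for all $\lambda\in[\lambda_0,2]$, so censoring does not remove the event in (17). Lemma 5.3(ii) now gives (17). Thus Lemma 5.2(ii) applies, and (22) is proved.

For every $n'\ge\nu-1$, the interval $[n'+\ell,\ n'+\ell+\Delta_j)$ contains a multiple of $\Delta_j$. Applying (22) in successive blocks gives
$$\mathbf P_\sigma^{(\nu)}\big(N>\nu-1+i(\ell+\Delta_j)\mid\mathcal F_{\nu-1}\big)\le\varepsilon^i,\qquad i=0,1,\dots.$$
Hence $\overline D_\sigma(N)\le(\ell+\Delta_j)/(1-\varepsilon)$.

Let $H$ be the maximum in (11). Since $b\le(1+\varepsilon)\log(1/\eta)+C$, we have
$$\ell+\Delta_j\le(1+9\varepsilon)(1+\varepsilon)^2H+C.$$
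For $\varepsilon\le1/100$, $(1+9\varepsilon)(1+\varepsilon)^2/(1-\varepsilon)\le1+15\varepsilon$. This proves (11). ∎

**Proof of Theorem 4.1.** Put
$$d=\max(t,d_0),\qquad m=m_d,\qquad \ell=n_d,\qquad \Delta=\lceil\varepsilon d\rceil.$$
Fix a sensor and write $I=I(1)$. Let $\Lambda$ take each integer value in $[dI,\ mI(2)+1]$ with probability $e^{-\omega m/2}$. The total of these probabilities is at most $(4m\bar I+1)e^{-\omega m/2}$, which is less than one for large $d$. Add the remaining mass at
$$\Lambda^*=\lceil(1+\varepsilon)^4mI\rceil.$$
In all cases $\Lambda\ge dI\ge ID$.

Suppose that the last $\ell$ observations of the sensor are post-change. We verify (16) and (17) by comparing the Neyman–Pearson test with two other tests.

The event that the log-likelihood ratio of the window is at least $\Lambda^*$ has pre-change probability at most $e^{-\Lambda^*}$. This log-likelihood ratio is the sum of the increments $Z_l$, since $\Theta=\{1\}$. By (15) and Lemma 5.3(i), the event has post-change probability at least $1-e^{-c\ell}$. The Neyman–Pearson test of level $e^{-\Lambda^*}$ has at least this power. So for large $d$, the left side of (16) is at most
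$$(4m\bar I+1)e^{-\omega m/2}+e^{-c\ell}\le e^{-c_1m}.$$

For $\lambda\in[\lambda_0,2]$, let $i=\lceil m\{I(\lambda)-\omega\}\rceil$. By (15), $\mathbf P(\Lambda=i)\ge e^{-\omega m/2}$. For large $d$ we also have $i\le m\{I(\lambda)-\omega/2\}$. Let $S$ be the sum of the last $m$ values of $Y$. The event $\{V(m,S)\ge i\}$ has pre-change probability at most $e^{-i}$. By Lemma 5.3(ii), its post-change probability is at least $e^{-m(L_\lambda+\omega/2)}$. The Neyman–Pearson test of level $e^{-i}$ has at least this power, and (17) follows.

Now let $\sigma$ be simultaneous with $D_\sigma(T)\le D$, and let $n\ge\nu-1+\ell$ be an inspection time. The messages at time $n$ are independent of each other and of $\mathcal F_{n-\ell}$. Lemma 5.2(ii) applies to the affected sensors, and Lemma 5.2(i) applies to the others. By (21), the inspection fails to raise an alarm with probability at most $\varepsilon$. As in the preceding proof,
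$$\overline D_\sigma(N_1)\le\frac{\ell+\Delta}{1-\varepsilon}\le(1+15\varepsilon)D+C.$$

Finally, if $\gamma\ge2C_2D$, then $t/\gamma\le2/C_2$. By (4) and (20),
$$\mathbf P^{(\infty)}(N_1\le n)\le\frac n\Delta e^{-a}\le\frac n\gamma\cdot\frac{e^{2C_1}}\varepsilon\Big(\frac t\gamma\Big)^\varepsilon\le\frac n{2\gamma}.$$
Thus $N_1$ satisfies (1). ∎
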